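# Bicriteria approximation schemes for the vehicle routing problem in the Euclidean plane with flexible time windows and traveling times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vehicle routing with time windows in the Euclidean plane, with one depot and identical vehicles. For every fixed $\varepsilon>0$, we find in polynomial time a plan that uses at most the given number of vehicles and whose distance plus time window cost is at most $1+\varepsilon$ times the optimum. The plan may exceed the capacity and the scheduling period by a factor $1+\varepsilon$, and its start times have a tolerance of $\varepsilon$ times that period. The number of vehicles, the demands, the service times and the piecewise linear cost functions are arbitrary. We then consider the feasibility problem with hard windows and no demands or service times, and show that shortening traveling times by a factor $1+\varepsilon$ makes the tolerance independent of the scheduling period. It becomes $\varepsilon W$ for a fixed number of vehicles and $\varepsilon\max\{W,R\}$ for an arbitrary number, where $W$ is the largest window length and $R$ is the radius of the service area. Unless P = NP, neither the shortening nor the dependence on $R$ can be removed.

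*Keywords:* Approximation scheme; Dynamic programming; General time windows; Flexible traveling time; Vehicle routing problem

## 1. Introduction

In the *vehicle routing problem with time windows* (VRPTW), a fleet of capacitated vehicles must serve given customers at acceptable times while traveling as little as possible. With a given fleet, even feasibility is NP-hard. Hashimoto, Ibaraki, Imahori and Yagiura [8] therefore made capacities, time windows and traveling times soft, and allowed non-convex time window cost functions. On the Euclidean instances of Solomon [15], their local search obtained short routes whose time window violations were mostly below one percent of the scheduling period. This raises the question of whether a little flexibility always suffices to compute a nearly optimal plan.

Without time windows, the Euclidean traveling salesman problem has polynomial time approximation schemes [2,11]. For unit demands and arbitrary capacity in the plane, Das and Mathieu [5] gave a quasi-polynomial scheme, and Sitters [13] reduced the time to $n^{O(\log\log n)}$. The schemes with time windows in [10,16] treat disjoint windows that restrict only the order of visits. When travel takes time, less is known. For one vehicle on a line, Gao et al. [7] gave quasi-polynomial algorithms that relax each window by an $\varepsilon$-fraction of its length. For one vehicle and windows of equal length, Frederickson and Wittman [6] meet all windows with a speedup of $8$ in general metrics and $4+\varepsilon$ on trees.

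In this paper, we answer the question for the Euclidean plane with one depot and identical vehicles. Our first algorithm allows any number of vehicles, unsplittable demands, service times and the general time window costs of [8]. It uses no additional vehicle and achieves $1+\varepsilon$ times the optimal cost, with capacities relaxed by an $\varepsilon$-fraction and times relaxed by an $\varepsilon$-fraction of the scheduling period. To our knowledge, no scheme of this kind was known when travel takes time.

Such a tolerance says little if the scheduling period is much longer than the windows. Our second algorithm treats this case, for hard windows without demands or service times. It does not optimize the distance. It uses slightly shortened traveling times, which we show to be necessary.

Both algorithms use a dynamic programming algorithm for several families of paths with common ends. A single family gives the $m$-paths problem, which Sitters [13] approximated by rounding flows on the dissection of Arora [2]. A constant number of individual paths was treated in [14]. We round cumulative flows along the boundary of each square, which leaves only polynomially many states. The first algorithm also uses rings around the depot, an idea of Adamaszek et al. [1], but here one vehicle must serve several rings. The second rests on a method for passing gradually from one solution to another without delaying any vehicle.

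## 2. Problem

The depot is the origin of the plane, and the scheduling period is $[0,H]$. There are $m\le n$ vehicles of capacity $u>0$. Each customer $i\in\{1,\dots,n\}$ has:

1. a location $x_i$;
2. a demand $a_i\ge0$;
3. a service time $\tau_i\ge0$;
4. a time window cost function $p_i:\mathbb R\to[0,+\infty]$, which is piecewise linear, lower semicontinuous, explicitly given, and infinite outside $[0,H]$.

A *plan* consists of at most $m$ routes from the depot to the depot, which together visit each customer once, and start times of services $s_i$. It has *speed* $v$ if no vehicle leaves before time $0$ and
$$s_j-s_i\ge \tau_i+|x_i-x_j|/v$$
holds for consecutive stops, including those at the depot. Its cost with *tolerance* $\Delta$ is
$$\mathrm{cost}_\Delta=(\text{total distance})+\sum_i\ \min_{|t-s_i|\le\Delta}p_i(t).$$
A plan is *feasible* if it has speed $1$, all loads are at most $u$, all vehicles return by time $H$, and $\mathrm{cost}_0$ is finite. Let OPT be the minimum of $\mathrm{cost}_0$ over feasible plans. Inputs are rational, and arithmetic operations, including square roots, count as single steps.

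**Theorem 2.1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial time algorithm that, whenever a feasible plan exists, finds a plan with at most $m$ routes, speed $1$, loads at most $(1+\varepsilon)u$, return times at most $(1+\varepsilon)H$, and*
$$\mathrm{cost}_{\varepsilon H}\le(1+\varepsilon)\,\mathrm{OPT}.$$

A *hard window* is a function $p_i$ that is zero on a closed interval and infinite elsewhere. Let $W$ be the largest length of these intervals, and let $R=\max_i|x_i|$.

**Theorem 2.2.** *Suppose that all windows are hard and all demands and service times are zero. Fix $\varepsilon>0$. Let $\Delta=\varepsilon W$ if $m$ is fixed, and $\Delta=\varepsilon\max\{W,R\}$ if $m$ is part of the input. There is a deterministic polynomial time algorithm that, whenever a feasible plan exists, finds a plan with at most $m$ routes and speed $1+\varepsilon$, which starts every service within $\Delta$ of its window and returns by time $H+\Delta$.*

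## 3. NP-hardness

**Theorem 3.1.** *Let $\varepsilon\le1/20$. Unless $\mathrm P=\mathrm{NP}$:*

*(a) Theorem 2.1 fails if loads must be at most $u$.*

*(b) If $m$ is part of the input, Theorem 2.2 fails for $\Delta=\varepsilon W$, even when all windows coincide.*

*(c) Theorem 2.2 fails for speed $1$, even when $m=1$ and $\Delta=\varepsilon\max\{W,R\}$.*

**Proof.** Part (a) follows from the partition problem, with $m=2$.

For (b), a *grid graph* is a finite set of integer points in which points at distance $1$ are adjacent. Partitioning a grid graph on $3m$ vertices into three-vertex paths is NP-complete [4]. Give every vertex the window $[t,t+2]$, where $t\ge R$, and let $H=2t+2$. A partition gives a feasible plan. Conversely, in a relaxed plan each vehicle travels at most $(1+\varepsilon)(2+4\varepsilon)<1+\sqrt2$ between its first and last customers. Each vehicle therefore serves exactly three customers, joined by unit edges.

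For (c), we use the NP-complete Hamiltonian cycle problem on connected grid graphs [9]. Let $v$ be the lowest vertex of the leftmost column. Every Hamiltonian cycle uses the edge from $v$ to $v+(0,1)$, so we assume that this edge exists. Add the points $y=v-(1,0)$ and $y'=v+(-1,1)$. The resulting set $X$, of size $\nu$, has a Hamiltonian path from $y$ to $y'$ exactly when the original graph is Hamiltonian.

Translate $X$ so that $y=(\nu,0)$, and let $X'$ be its reflection in the vertical axis. Put $\Pi=3\nu-1$. For $j=0,\dots,6\nu+1$, phase $j$ has customers on $X$ if $j$ is even and on $X'$ otherwise. Their window is $2\nu+j\Pi+[0,\nu-1]$, and $H$ is large. The Hamiltonian path gives a feasible plan.

Since $\Delta\le\nu/10$, a relaxed plan serves the phases in order. If there is no such path, every walk from the axis through $X$ and back has length at least $\Pi+\sqrt2-1$. At least $6\nu(\Pi+0.4)+2\nu$ time then passes between the first and last phases. This exceeds the available time, which is at most $(6\nu+1)\Pi+1.2\nu$. □

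## 4. Layered paths

An instance of the *layered path problem* (LPP) has at most $n$ customers and $N$ *layers*. Layer $\ell$ has ends $y_\ell,z_\ell$, a multiplicity $M_\ell\in\{1,\dots,n\}$, a length budget $B_\ell$ and a weight budget $U_\ell\in\mathbb Z_{\ge0}^2$. All points lie in a square of side $D$. Assigning customer $i$ to layer $\ell$ has a cost in $[0,+\infty]$ and a weight in $\mathbb Z_{\ge0}^2$. The customer is *eligible* for the layer if this cost is finite.

A solution assigns every customer to a layer for which it is eligible. For each $\ell$, it gives $M_\ell$ paths from $y_\ell$ to $z_\ell$ that together visit the customers of the layer. Their total length and total weight must respect the budgets.

**Theorem 4.1.** *Fix $N$ and $\varepsilon>0$. If LPP has a solution, then a solution for the length budgets $(1+\varepsilon)B_\ell+\varepsilon D$, of cost at most the original optimum, can be found in time polynomial in $n$ and in the values of the weight budgets.*

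We prove this in Sections 4.1–4.3. A layer needs at most $2n$ segments, so we may assume $B_\ell\le3nD$. If $D=0$, dynamic programming over the weights suffices.

### 4.1. States

Scale so that $D=2^{h-1}$ is a sufficiently large constant multiple of $n^2/\varepsilon$. Give each unit cell a *site*, at the same interior position in every cell, so that no line through two of these sites meets a lattice point. Move every given point to the site of its cell. This changes the length of a layer by $O(n)$.

Enclose the cells in a root square of side $2^h$, shifted by a vector in $\{0,\dots,D-1\}^2$. Divide it recursively into four squares, down to unit cells. We try all shifts.

Let $P$ be a sufficiently large integer of order $Nh/\varepsilon$, so that $2^{O(P)}$ is polynomial in $n$. Write $|S|$ for the side of a square $S$. Its boundary is divided into $4P$ equal *boundary edges*, whose ends are its *portals*.

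Consider one layer, and omit its index. Give $y$ the supply $M$ and $z$ the supply $-M$, where these cancel if $y=z$. A partial solution in $S$ is a directed multigraph with straight arcs. The *excess* of a point of $S$ is its outdegree minus its indegree minus its supply, and it must vanish outside the portals. The *terminals* of $S$ are its portals, together with $y$ if $y\in S$. A *state* has two parts.

1. The vector $e$ of excesses at the portals. Its first $4P-1$ entries must be $\kappa$ times an integer vector of $\ell_1$-norm at most $5P$, for some integer $1\le\kappa\le4n$. The last entry is determined by the total supply in $S$.
2. A partition of some of the terminals into *classes*. Each class lies in one weak component of the graph, and each assigned customer is connected to some class. On the portals, the partition is non-crossing.

There are $n2^{O(P)}$ states. For every square, we tabulate the least assignment cost for each combination of states, lengths and weights of the $N$ layers.

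### 4.2. Recursion

A *doubled* segment consists of two opposite arcs, and does not affect excesses. For a finitely supported integer function $\mu$ with sum zero, let $\|\mu\|$ be the least length of a directed multigraph whose outdegree minus indegree is $\mu$. This is a transportation problem on the support of $\mu$, and $\|\cdot\|$ satisfies the triangle inequality.

In each square and layer, we first choose one of the following graphs.

- In a unit cell, the *full* choice consists of the doubled boundary and a doubled segment from the site to a corner. It is compulsory if the site carries $y$, $z$ or a customer assigned to the layer. The customers of the cell are assigned one at a time, by dynamic programming over the weights.
- In a unit cell, a *plain* choice consists of fewer than $P$ non-crossing directed chords between portals, and any set of doubled boundary edges. The chords are described by their numbers of ends at the portals, a parenthesis word and their directions. There are thus $2^{O(P)}$ choices.
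- In a larger square, we combine table entries of the four children and add any set of their boundary edges, doubled.

We then choose any permitted vector $e$, and add a cheapest transportation that produces these excesses. The new classes are obtained by merging the classes of the children and the ends of the chosen segments, ignoring the transportation arcs. We reject the choice if a merged class has no terminal of $S$. Otherwise we restrict the classes to the terminals.

The new partition is non-crossing. Indeed, the classes of each child can be drawn as disjoint trees inside that child, and the added edges lie on the boundaries, so the whole drawing is planar. Lengths added in a square are rounded up to multiples of $4^{-h}$, for a total error of $O(1)$. The tables are therefore computed in polynomial time.

At the root, we require the relaxed budgets, $e=0$, and a single class, which contains $y$. The component of $y$ then contains all customers of the layer. It also contains $z$, since its supplies sum to zero. Adding $M$ arcs from $z$ to $y$ makes it Eulerian, so it decomposes into $M$ walks from $y$ to $z$. We shortcut these walks and move the points back.

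### 4.3. Accuracy

Fix an optimal solution, and let $G$ be the directed graph of one layer. Let $\chi_S$ be the number of crossings of $G$ with the boundary of $S$. Let $\mu_S$ count $+1$ for each entry and $-1$ for each exit.

Move each crossing clockwise to the next portal, and put $\kappa=\max\{1,\lceil\chi_S/P\rceil\}$. Round the first $4P-1$ prefix sums of the resulting vector down to multiples of $\kappa$, and keep its total. Call the new vector $e_S$. Its first $4P-1$ entries, divided by $\kappa$, have $\ell_1$-norm at most $\chi_S/\kappa+4P\le5P$. Hence $e_S$ is permitted. Each prefix sum changes by at most $\kappa-1\le\chi_S/P$, so transportation along the boundary gives
$$\|e_S-\mu_S\|\le5\chi_S|S|/P. \tag{1}$$
We now describe choices that produce these vectors.

Call a cell *special* if it contains a vertex of $G$, or the only common point of two segments of $G$. There are $O(n^2)$ special cells. In these cells, and in cells with $\chi_S\ge P$, make the full choice. Its doubled segments have length $O(1)$, and its transportation has length at most that of $G\cap S$ plus $\|e_S-\mu_S\|$.

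In every other cell, the chords of $G$ are pairwise disjoint or identical. Move their ends as above, and double each boundary edge that contains a crossing. This is a plain choice with excess $e_S$, and it adds length $O(\chi_S/P)$.

In a larger square $S$, double each boundary edge of $S$ that contains a crossing. Each such edge consists of two boundary edges of children. Since $\mu_S$ is the sum of $\mu_{S'}$ over the children $S'$, the transportation has length at most
$$\|e_S-\mu_S\|+\sum_{S'}\|e_{S'}-\mu_{S'}\|.$$

None of these choices is rejected, because they maintain three properties:

1. Both ends of a boundary edge containing a crossing lie in one class, which we call the class of the crossing.
2. The crossings in one component of $G\cap S$, and $y$ if it lies there, have the same class.
3. Every class is the class of a crossing or of $y$.

These are clear in a cell. In a larger square, the two classes of a crossing between children are merged, since its boundary edge is the same in both children. Every component of $G\cap S$ contains $y$ or a crossing of $S$, because $G$ is connected. The properties follow by induction. At the root there are no crossings, so only the class of $y$ remains.

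By (1), the added length is $O(n^2+\sum_S\chi_S|S|/P)$. Under a random shift, a lattice line separates squares of side $2^t$ with probability $2^{-t}$, for $t<h$. The expectation of $\sum_S\chi_S|S|$ is therefore $O(h)$ times the length of $G$. By Markov's inequality and the choice of $P$, some shift meets the relaxed budgets of all $N$ layers. This proves Theorem 4.1. □

### 4.4. Balancing and patching

Theorem 4.1 controls only totals over many vehicles. The next two lemmas, proved in the Appendix, give bounds for each vehicle. The first uses the rounding method of Beck and Fiala [3]; see also [12].

**Lemma 4.1.** *Given lists of $M$ vectors each, all in $[0,\beta]^f$, we can distribute them among $M$ bins in polynomial time, one vector from each list to each bin, so that every bin total is within $6f\beta$ of the average in every coordinate.*

The *duration* of a path is its length plus the service times of its customers. Its *size* is its duration plus their demands.

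**Lemma 4.2.** *Suppose that $M$ vehicles perform a sequence of steps, divided into $f$ sets, and that each step is given as $M$ paths with common ends. In each step, suppose that the average size is at most $\beta$, each customer has $\tau_i+a_i\le\beta$, and the end and all customers lie within distance $r\le\beta$ of the start. Let $0<\varepsilon\le1$.*

*Then we can rearrange each step into $M$ paths, increasing their average length by $O(\varepsilon r)$, and give one to each vehicle, so that each vehicle's duration in every set, and its total demand, are within $O(f\beta/\varepsilon)$ of the averages. This takes polynomial time.*

We also use the standard *patching* argument (cf. [2]). For any even set of its points, a connected graph $F$ has a subgraph whose odd vertices are exactly those points. Two copies of $F$ therefore suffice to connect all curves that meet $F$ and to correct the parities on $F$, before an Euler walk is taken.

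## 5. General time window cost functions

We now prove Theorem 2.1. Scale so that $H=u=1$, and let $1/\varepsilon$ be a large integer. It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$; the constants hidden in $O(\cdot)$ in this section are absolute. Put
$$\eta=\varepsilon^4,\qquad \gamma=\eta^2,\qquad k=\varepsilon^{-5}.$$
A customer is *small* if $\tau_i+a_i\le\eta$, and *large* otherwise. *Slot* $g$ is the interval $[g\varepsilon,(g+1)\varepsilon)$. Let $c_{ig}$ be the minimum of $p_i$ on its closure.

For $\theta\in\{0,\dots,k-1\}$, put $\rho_0=1$ and $\rho_j=2^{-\theta-jk}$ for $j\ge1$. *Ring* $j$ is the set $\rho_{j+1}<|x|\le\rho_j$. Customers at the depot form one further ring, in which all radii and lengths are zero. The *main ring* of a route is the ring of its farthest customer. Let $\rho$ denote its inner radius.

For random $\theta$, each power of two occurs among $\rho_1,\rho_2,\dots$ with probability at most $1/k$. The powers of two below the distance of the farthest customer sum to at most the length of the route. For some $\theta$, an optimal plan therefore satisfies
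$$\sum_{\text{routes}}\rho/\eta\le\varepsilon\,\mathrm{OPT}. \tag{2}$$
Moreover, $\rho/\eta\le\rho_1/\eta\le\gamma$ for every route.

### 5.1. Types of routes

Take an optimal route with main ring $j$. Cut it at the times $g\varepsilon$, postponing a cut that falls inside a service until that service ends. This gives a possibly empty path for each slot. Patch each path that meets the closed disk of radius $\rho$, as follows.

For the part in the main ring, let $F$ be the circle of radius $\rho$ together with one radius. We obtain a *main path* through its customers and the depot. Its ends are unchanged, except that an end in the disk is replaced by the depot.

For the part in an inner ring containing customers of the path, let $F$ consist of the two bounding circles, a radius, and segments joining the depot to the ends of the path in that ring. We obtain a closed tour from the depot. Remove the large customers from these tours and give each its own round trip. Shortcut all paths and tours.

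The tours and round trips are performed when the main path passes the depot. However, a large customer whose service was running at the end of the slot remains last in its slot. The radii decrease geometrically and the route has $O(1/\eta)$ large customers, so the added length is $O(\rho/\eta)$. Let $L\le2$ be the new length.

Divide the route into $O(1/\eta)$ *steps*, each belonging to one slot. There are four kinds.

- An *ordinary step* is a piece of a main path, of length at most $\eta L$, whose customers satisfy $\sum(\tau_i+a_i)\le\eta$.
- A *single step* serves one large customer of the main ring.
- An *inner tour step* comprises the closed tours of a slot.
- An *inner single step* is one round trip.

Move the ends of the steps to the nearest points of the grid of spacing $\gamma\rho$ through the depot. This adds length $O(\eta\rho)$. Give each step a *time bound* and a *load bound*, obtained by adding $4\gamma$ to its duration and demand and rounding up to multiples of $\gamma$.

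Let $r$ be the least power of two that is at least $\min\{2\eta L,3\rho_j\}$. The end and the customers of an ordinary step lie within $r$ of its start. We have $\eta\rho_{j+1}\le r\le6\rho_j$ and $r\le8\eta$.

The *type* of the route consists of $r$ and the sequence of kinds, slots, ends and bounds of its steps. Its *nominal schedule* lets each step last for its time bound, and starts it as early as possible but not before its slot. For an absolute constant $C$, the type has the following properties.

- (T1) There are at most $C/\eta$ steps, in the order of their slots, with at most one inner tour step per slot. The load bounds sum to at most $1+C\varepsilon$.
- (T2) Ordinary steps have bounds at most $C\eta$ and ends within distance $r$. Inner tour steps have time bounds at most $C\varepsilon$.
- (T3) The nominal schedule starts each step of slot $g$ by time $(g+C)\varepsilon$, and ends by time $1+C\varepsilon$.

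To see (T3), note that a nominal start time equals $g'\varepsilon$, for some $g'\le g$, plus the time bounds of the preceding steps from slot $g'$ onward. Their original activities took place in $[g'\varepsilon,(g+1)\varepsilon+\eta]$, and our changes add $O(\varepsilon)$ in total. The same argument applies to the end.

We allow all types of this form, with $r$ in the above range, that satisfy (T1)–(T3). Since $\rho_j/\rho_{j+1}\le2^{2k}$, their number in each ring depends only on $\varepsilon$.

Inner steps with the same kind, slot and bounds form a *pool*. Pools are shared by all vehicles and rings, and their number also depends only on $\varepsilon$.

### 5.2. The algorithm

As weights, we use $\tau_i$ and $a_i$, rounded strictly upward to multiples of $\gamma/n$. In layers for single or inner single steps, we instead count customers. A customer assigned to a layer of slot $g$ costs $c_{ig}$.

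Let $N$ be a constant bounding the number of layers below, and put $\lambda_j=\gamma\rho_{j+1}/N$. We run the following algorithm for every $\theta$ and keep the best result.

**Route-by-Rings**

*Step 1:* For each nonempty ring $j$, enumerate the numbers $M$ of vehicles of each type. For each choice, enumerate the LPP instances on the customers of this ring that have the following layers and budgets.

- Each ordinary step of a used type has a layer of multiplicity $M$. Small customers within $r$ of its start are eligible. Its length budget is a multiple of $\lambda_j$. The length and service budgets together are at most $M$ times the time bound, and the demand budget is at most $M$ times the load bound.
- Each single step of a used type has a layer for at most $M$ customers. Those within $\gamma\rho_{j+1}$ of its grid point, and whose service time and demand respect its bounds, are eligible.
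- If $j\ge1$, each pool of inner tour steps may have a layer with one path from the depot to itself. Small customers are eligible. Its length budget is a multiple of $\lambda_j$, and it has arbitrary service and demand budgets.
- If $j\ge1$, each pool of inner single steps may have a layer with an arbitrary budget on the number of customers. Those who respect its bounds are eligible.

In the second and fourth cases, we use only the assignment, and serve each customer by a round trip.

*Step 2:* Apply Theorem 4.1, accurately enough that a length budget $B$ becomes at most $(1+\gamma)B+\lambda_j$. Apply Lemma 4.2 to the ordinary steps of each type, with one set per slot and $\beta=O(\eta)$. Give each vehicle at most one customer of each single step.

Cut each pool tour into loops from the depot, making a cut whenever the accumulated size reaches $\eta$. Call the result a *candidate*. Its cost is its total length plus its assignment cost.

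*Step 3:* Choose one candidate for each nonempty ring, minimizing the total cost, subject to two conditions. First, at most $m$ vehicles are used. Second, if the chosen vehicles have $M$ steps in a pool, then the total duration and demand budgets of its layers are at most $M$ times its bounds. For a pool of inner single steps, the total customer budget must instead be at most $M$. Here the duration budget of a layer is its length budget plus its service budget, rounded up to a multiple of $\gamma/n$.

*Step 4:* Distribute the loops of each pool among its steps by Lemma 4.1, adding empty loops as needed. Give each inner single step at most one round trip of its pool. Start every step as early as possible, but not before its slot.

Each ring has polynomially many candidates. Step 3 is a dynamic programming computation over at most $n$ rings, with a constant number of polynomially bounded counters. The algorithm thus runs in polynomial time.

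### 5.3. Analysis

We first show that every choice in Step 3 gives a plan with the required times and loads. Compare each vehicle with the bounds of its type.

- For ordinary steps, the average over the type exceeds the bounds by $O(\gamma)$ per step, and Lemma 4.2 adds $O(\varepsilon r)=O(\varepsilon\eta)$ per step. The vehicle deviates from the average by $O(\eta/\varepsilon^2)=O(\varepsilon^2)$ per slot in duration, and by $O(\varepsilon^2)$ in demand.
- A single or inner single step exceeds its time bound by at most $O(\gamma)$, and respects its load bound.
- Each cut of a pool tour adds length at most $2\rho_1$, so the relative increase in size is $O(\rho_1/\eta)=O(\gamma)$. Loops have size $O(\eta)$. By Lemma 4.1, an inner tour step exceeds its bounds by $O(\eta)$.

The load is therefore $1+O(\varepsilon)$, and the excess durations of the slots sum to $O(\varepsilon)$. By (T2) and (T3), the ordinary and inner tour steps of any one slot have total duration $O(\varepsilon)$. The expression for start times in Section 5.1 now shows that every step begins at most $O(\varepsilon)$ after its nominal time. Every customer assigned to slot $g$ is thus served within $O(\varepsilon)$ of that slot. With tolerance $O(\varepsilon)$, its cost is at most $c_{ig}$. The vehicle returns by time $1+O(\varepsilon)$.

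To bound the cost, take $\theta$ satisfying (2). Use the types of the transformed optimal routes, with their actual totals, rounded up, as budgets. The margin $4\gamma$ in the bounds covers all roundings, since there are at most $n$ customers and $n$ nonempty rings. These LPP instances are therefore enumerated and have solutions, and their candidates satisfy the conditions of Step 3.

Their assignment cost is at most the optimal time window cost. The factors $1+\gamma$ and the terms $\lambda_j$ add $O(\gamma)\mathrm{OPT}$ to the distance, because the $\rho_{j+1}$ of nonempty rings sum to $O(R)$. Lemma 4.2 adds $O(\varepsilon r/\eta)=O(\varepsilon L)$ per route.

Finally, each route contributes size $O(1)$ to the pools of an inner ring $j'$, which accounts for $O(1/\eta)$ cuts of cost at most $2\rho_{j'}$ each. These cuts, the round trips and the changes in Section 5.1 together cost $O(\rho/\eta)$ per route. By (2), the total cost is $(1+O(\varepsilon))\mathrm{OPT}$. This proves Theorem 2.1. □

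## 6. Long scheduling periods

We now prove Theorem 2.2, again with $O(\varepsilon)$ in place of $\varepsilon$. If $W=0$, the start times are fixed and bipartite matching solves the problem. Otherwise scale so that $W=1$ if $m$ is fixed, and $\max\{W,R\}=1$ if it is not.

Intersect the window of $i$ with $[|x_i|,H-|x_i|]$, which preserves feasibility. We may then ignore the depot. Indeed, if all services are within $\varepsilon$ of their windows, delaying them by $\varepsilon$ lets every vehicle leave the depot in time and return by $H+2\varepsilon$.

Let $q=1/\varepsilon$ be a large integer. Divide time into *periods* of length $T=2q$, and each period into $q$ *stages* of length $2$. Put $\sigma=\varepsilon^5$. We also use a much smaller constant $\varphi$, chosen in Section 6.2, such that $\sigma/\varphi$ is an integer.

A period is *active* if it or an adjacent period meets a window. There are $O(n)$ active periods. Two adjacent active periods form a *block*. Every window lies in a block, and a window inside one period lies in both blocks containing that period.

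### 6.1. Skeletons

A *skeleton* gives each vehicle a point of the grid of spacing $\varepsilon\varphi/2$ at every multiple of $\varphi$ in the active periods. Points at times differing by $t$ must be within distance $(1+\varepsilon)t$. Two points of a vehicle at times differing by $\varphi$ form a *move*.

For a block, we define an LPP instance on the customers whose windows it contains. Whenever $M$ vehicles have the same skeleton on the block, each of their common moves gives a layer of multiplicity $M$ and length budget $M(1+\varepsilon)\varphi$. A customer is eligible if it lies within $2\varphi$ of the start of the move and its window meets the time interval of the move.

Rounding a feasible plan gives a skeleton for which all these instances have solutions. The number of layers is constant. So is $D$ when $R\le1$. When $m$ is fixed, we split an instance into independent parts by transitively grouping vehicles whose skeletons come within distance $1$. Each part has constant $D$.

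We say that a block *passes* if Theorem 4.1, with suitable accuracy, returns a solution with length at most $M(1+4\varepsilon)\varphi$ in each layer.

**Lemma 6.1.** *If a feasible plan exists, a skeleton on which every block passes can be found in polynomial time. If $R\le1$, it lies in the disk of radius $2$.*

**Proof.** Use dynamic programming over the active periods. A state is the multiset of the $m$ point sequences in a period. A transition pairs the sequences of consecutive active periods. It checks the distance condition and, if they form a block, that the block passes.

If $R\le1$, only a constant number of sequences are needed in each period, so there are polynomially many states and transitions.

If $m$ is fixed, assume that each vehicle of the feasible plan waits at its first customer, drives directly to the next customer after each service, waits there, and finally stays at its last customer. Its position at the start of a period is determined, up to distance $1$, by its previous and next customers. Thus $O(n^2)$ sequences suffice in each period. □

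### 6.2. Joining two solutions

Fix such a skeleton and an active period. Each move now has two paths: a path $\alpha$ from the earlier block and a path $\alpha'$ from the later block. If a block is missing, we use straight segments. Both paths lie in the disk of radius $2\varphi$ about the start of the move.

The two solutions may divide the customers among the times quite differently. Switching from $\alpha$ to $\alpha'$ at one instant could therefore miss customers. We instead switch at different times in different places.

Round the skeleton points at multiples of $\sigma$ to a grid of spacing $\varepsilon\sigma$. Vehicles with the same rounded sequence in the period form a *group*. The moves of a group between two consecutive multiples of $\sigma$ form a *bundle*. The number of bundles is at most a constant $N$ that does not depend on $\varphi$. If the group has $M$ vehicles, the paths $\alpha$ of a bundle have total length at most $(1+4\varepsilon)M\sigma$, and so do the paths $\alpha'$.

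**Lemma 6.2.** *If $\varphi$ is small enough, we can replace each bundle by $M$ paths between its rounded ends, of total length $(1+O(\varepsilon))M\sigma$, so that every customer is visited in some bundle whose time interval meets its window. This takes polynomial time.*

**Proof.** For a small absolute constant $c>0$, choose
$$\xi=c\varepsilon^2/N,\qquad \omega=c\varepsilon\sigma\xi/N,\qquad \varphi\le c\varepsilon\omega/N,$$
with $\omega/\varphi$ an integer.

Tile the plane with squares of side $\omega$, shifted by random multiples of $\varphi$. A move is *cut* if its disk meets a tile boundary, which has probability $O(\varphi/\omega)$. By Markov's inequality, for some shift the paths of the cut moves have total length at most $\varepsilon M\sigma$ in every bundle. Fix such a shift.

For each bundle and each of the two solutions, the *share* of a region is the length of the uncut paths inside it, divided by $M\sigma$. All shares of the whole plane sum to at most $4N$. Hence at most $4N/\xi$ tiles have a share exceeding $\xi$.

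Divide these tiles into $O(N/\xi)$ strips in total, each with all shares at most $\xi$. We use parallel lines that avoid the vertices of the paths and are parallel to none of their segments. The *frame* of a divided tile consists of its boundary and its dividing segments. All frames together have length $O(\omega N/\xi)=O(\varepsilon\sigma)$. The strips and the undivided tiles are called *atoms*.

Label the atoms independently and uniformly from $\{1,\dots,q\}$. For a cut move, retain $\alpha$ once and $\alpha'$ twice. For an uncut move in stage $i$, retain the following pieces inside an atom with label $l$:
$$\begin{cases}\alpha\text{ once},& l>i,\\ \alpha\text{ once and }\alpha'\text{ twice},& l=i,\\ \alpha'\text{ once},& l<i.\end{cases}$$

In a bundle, the retained uncut length has expectation at most $(1+2/q)(1+4\varepsilon)M\sigma$. Each atom contributes at most $3\xi M\sigma$, so the variance is $O(\xi)(M\sigma)^2$. By Chebyshev's inequality, some labeling exceeds the expectation by at most $\varepsilon M\sigma$ in all $N$ bundles. Only a constant number of shifts and relevant labelings exist, so we find suitable ones by enumeration.

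We next check that every customer is retained. Suppose that its window crosses the boundary between two periods. The solution of their block visits it on a path $\alpha'$ in a last stage or on a path $\alpha$ in a first stage. Such paths are retained entirely.

Suppose instead that the window lies in one period. Both adjacent block solutions visit the customer. If either visit belongs to a cut move or to a neighboring period, it is retained as above. Otherwise a path $\alpha$ visits it in stage $i$ and a path $\alpha'$ visits it in stage $i'$. Since $W\le1$, we have $|i-i'|\le1$. The label of its atom is at least $i$ or at most $i'$, so one visit is retained.

It remains to join the retained pieces. For a cut move, or a move in an undivided tile, they already form a walk between the ends of the move. In a divided tile, each retained piece is a whole path or has an end on the frame. Each end of the move lies in an atom in which exactly one of $\alpha,\alpha'$ is retained an odd number of times. The parities are therefore correct outside the frame, and an even number of vertices on the frame need correction. The two ends of the move are connected either by a whole path or through the frame.

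For each vehicle of the bundle, patch once with the frame of each divided tile in which it has an uncut move. Join that frame to an end of such a move by a doubled segment. This gives a single walk, at an additional length of $O(\varepsilon\sigma)$. Finally, extend the walk to the rounded ends, shortcut it, and delete repeated visits. □

### 6.3. Completing the plan

The end and the customers of a bundle lie within $3\sigma$ of its start. Apply Lemma 4.2 to each group, with its bundles as steps and $r=\beta=3\sigma$. We use one set for each time slot of length $\varepsilon$, so $f=T/\varepsilon$. In each slot, every vehicle then travels at most
$$(1+O(\varepsilon))\varepsilon+O(T\sigma/\varepsilon^2)=(1+O(\varepsilon))\varepsilon.$$
At speed $1+O(\varepsilon)$, it completes this work within the slot. Every customer is thus served within $\varepsilon$ of its window.

Each vehicle begins and ends the period at the roundings of its own skeleton points. Adjacent periods therefore fit together. A gap between active periods lasts at least $T$, and can also be crossed at speed $1+O(\varepsilon)$. This proves Theorem 2.2. □

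## 7. Conclusion

We showed that a little flexibility suffices to solve the Euclidean VRPTW in the plane, with one depot and identical vehicles, almost optimally and without additional vehicles. For the full problem, capacities and times are relaxed by $\varepsilon$-fractions of the capacity and of the scheduling period. For hard windows without demands or service times, slightly shorter traveling times make the tolerance independent of that period.

The exponents of the running times grow rapidly with $1/\varepsilon$, so the algorithms are not substitutes for local search. We did not treat the arbitrary traveling time cost functions of [8]. It remains open whether Theorem 2.2 extends to capacities, service times and total distance.

## Appendix A. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For $M\ge2$, put $M'=\lfloor M/2\rfloor$. Give each vector a coefficient in $[0,1]$. Require that the coefficients in each list sum to $M'$, and that the weighted sum of all vectors is $M'/M$ times their total. The constant coefficients $M'/M$ satisfy these equations.

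Take a vertex of this polytope. Suppose that it has $a$ fractional coefficients, lying in $b$ lists. Then $a\le b+f$ and $a\ge2b$, so $a\le2f$. Round them while preserving the sum in each list. This splits the vectors between $M'$ and $M-M'$ bins, with error at most $2f\beta$ in each coordinate.

Continue recursively. On passing to a part with $M''$ bins, the average changes by at most $2f\beta/M''$. Along any branch, the reciprocals $1/M''$ sum to at most $1+\frac12+\frac13+\frac15+\frac19+\dots<3$. □

**Proof of Lemma 4.2.** In each step, cut the customer sequence of every path whenever the size accumulated since the previous cut reaches $\beta/\varepsilon$. There are at most $\varepsilon M$ cuts, and every piece has size $O(\beta/\varepsilon)$.

Complete the first piece of each path to the common end. Turn every other piece into a loop at the common start, and attach at most one loop to each path. The added length is $O(r)$ per cut, and every new path has size $O(\beta/\varepsilon)$.

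Represent a path by a vector in $f+1$ dimensions. Its duration is placed in the coordinate of its set, and its demand in the last coordinate. Apply Lemma 4.1 with one list per step. □
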